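# Halfspace Margins and the Sharp Rate of ERM in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case excess risk of empirical risk minimization with convex Lipschitz losses, for every norm and every compact convex set. The rate is the sum of a linear Rademacher complexity, a deviation term, and a new geometric functional defined through halfspaces of exponentially small measure. For the Euclidean ball in $\mathbb R^d$, it gives the sample complexity
$$\Theta\left(\frac d\varepsilon+\frac{\log(1/\delta)}{\varepsilon^2}\right),$$
which closes the logarithmic gap between the known upper and lower bounds. Our lower bound holds for every tie-breaking rule.

## 1. Problem statement

Let $\mathcal W\subset\mathbb R^d$ be a compact convex set, and let $Z$ be a random element with an unknown distribution $P$. The aim is to minimize the risk
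$$F(w)=Pf(w,Z),\qquad w\in\mathcal W,$$
where the loss $f(\cdot,z)$ is convex and Lipschitz with respect to a given norm $\|\cdot\|$. We write $w^*$ for a minimizer of $F$. Given independent observations $Z_1,\dots,Z_n\sim P$ with empirical measure $P_n$, an empirical risk minimizer (ERM) is any point
$$\widehat w\in\operatorname*{argmin}_{w\in\mathcal W}\widehat F(w),\qquad \widehat F(w)=P_nf(w,Z).$$
We ask how large $F(\widehat w)-F(w^*)$ can be, as a function of the set, the norm, the sample size and the confidence level.

Feldman (2016) raised this question for the Euclidean ball. Even there, the number of observations needed for excess risk $\varepsilon$ with constant probability has only been located between $d/\varepsilon+1/\varepsilon^2$ and $d\log(1/\varepsilon)/\varepsilon+1/\varepsilon^2$. For other sets, the existing methods can lose a polynomial factor.

**Contributions.** Theorem 3.4 gives matching upper and lower bounds for every set and every norm. We then evaluate the rate in the main cases.

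- On the unit ball of any norm, the geometric term is of order $\min\{1,d/n\}$, with no logarithm.
- On a Euclidean ellipsoid with semi-axes $a_1\ge a_2\ge\dots$, it is of order $n^{-1}(\sum_{j\le n}ja_j^2)^{1/2}$.

The upper bound uses no nets. It shows that overfitting at a given scale forces the minimizer to lie deep inside a halfspace that the minimizers for most other samples avoid. The lower bound turns any multiscale system of such halfspaces into a hard learning problem.

**Notation.** The letters $c,C,C_0,C_1$ stand for positive universal constants. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The unit ball of the dual norm is $\mathbb B_*$, and $D>0$ is the diameter of $\mathcal W$. The Euclidean norm is $|\cdot|$, and $x_+=\max\{x,0\}$. The entropy number $e_m$ is the infimum of the radii for which $2^{m-1}$ balls cover $\mathcal W$. In particular, $D/2\le e_1\le D$.

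**Structure of the paper.** Section 2 reviews earlier work, and Section 3 states the results. Section 4 reduces the main theorem to three lemmas. The two principal ones are proved in Sections 5 and 6. The Appendix contains the third lemma and the geometric computations.

## 2. Related work

The classical analysis of ERM goes through uniform convergence, which needs about $d/\varepsilon^2$ observations on the Euclidean ball. Shalev-Shwartz, Shamir, Srebro and Sridharan (2009) discovered that ERM can fail in high dimension, although the problem is learnable with $O(1/\varepsilon^2)$ observations. Feldman (2016) proved that $\Omega(d/\varepsilon+1/\varepsilon^2)$ observations are necessary for all ERMs to succeed, and that uniform convergence requires $\Omega(d/\varepsilon^2)$. He also treated $\ell_p$ balls. His loss, a maximum of hinge functions over a random subset of a code, is the single-scale building block of our construction.

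The closest work is that of Carmon, Livni and Yehudayoff (2024). They proved the upper bound $O(d\log(1/\varepsilon)/\varepsilon+\log(1/\delta)/\varepsilon^2)$ and extended it to unit balls of general norms, with a Rademacher term. They split the loss into a linear part and a nonnegative Bregman remainder, and we use the same decomposition. They control the remainder on a single $\varepsilon$-net, which is the source of the logarithm. Their rate is sometimes quoted with this factor suppressed (Cheng et al., 2026, Appendix A), but we know of no earlier proof that removes it.

Feldman's construction has both good and bad empirical minimizers. Burla and Livni (2026) showed that, in dimension $6n$, all minimizers can have constant excess risk. Livni (2024) showed that full-batch gradient descent can overfit at the rate $d/n+1/\sqrt n$, up to logarithmic factors. To make the minimizer unique, we use a one-dimensional version of an idea from this line of work, namely encoding the sample in the parameter.

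Suprema of the form $\sup(P-CP_n)$ are known as shifted or offset processes, and their symmetrization is a standard tool (Wegkamp, 2003; Liang et al., 2015). Puchkin and Zhivotovskiy (2023) use it to avoid the logarithm caused by a single net for a class of exp-concave losses. Our functional is modeled on the majorizing measure functionals of Fernique and Talagrand (see Talagrand, 2021), with halfspaces in place of balls. At a single scale it is related to the convexified packing numbers of Artstein et al. (2004).

## 3. Main results and examples

We normalize the Lipschitz constant to one. For $L$-Lipschitz losses, the rate is multiplied by $L$.

**Assumption 3.1.** For every $z$, the function $f(\cdot,z)$ is convex and $1$-Lipschitz on $\mathcal W$. For every $w$, the variable $f(w,Z)$ is integrable.

The first complexity measure is the worst-case Rademacher complexity of linear losses,
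$$R_n=\max_{g_1,\dots,g_n\in\mathbb B_*}\mathbb E\max_{w\in\mathcal W}\frac1n\sum_{i=1}^n\epsilon_i\langle g_i,w\rangle,$$
where the $\epsilon_i$ are independent random signs. For the Euclidean norm, $R_n\asymp D/\sqrt n$. The second measure is the following.

**Definition 3.2.** Let $\mu$ be a finitely supported probability measure on $\mathcal W$, and let $p>0$. The *halfspace margin* of $w\in\mathcal W$ is
$$s_p(w,\mu)=\sup\Big\{t\ge0:\ \mu\{x:\langle g,w-x\rangle<t\}\le e^{-p}\ \text{ for some }g\in\mathbb B_*\Big\}.\tag{1}$$
We set
$$\Gamma_n=\sup_\mu\ \frac1n\int_0^n\mathbb E_{w\sim\mu}\,s_p(w,\mu)\,dp.$$

Thus $s_p(w,\mu)$ measures how deep $w$ can sit inside a halfspace of mass at most $e^{-p}$. The feasible values of $t$ in (1) form an interval containing $0$. The margin is nonincreasing in $p$ and never exceeds $D$, so $\Gamma_n\le D$. Note that $\Gamma_n$ depends only on the set, the norm and $n$. It can be estimated by standard quantities.

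**Proposition 3.3.** *For every finite set $T\subset\mathbb R^d$,*
$$\mathbb E_{w\sim\mu}\,s_p(w,\mu)\le2\,\mathbb E_{w\sim\mu}\operatorname{dist}(w,T)+D|T|e^{-p}.\tag{2}$$
*Consequently, $n\Gamma_n\lesssim\sum_{m\le n}e_m$. If the norm is Euclidean, then also $n\Gamma_n\gtrsim\max_{m\le n}me_m$.*

The proof is in Appendix A.2. We can now state the main result.

**Theorem 3.4.** *Fix a norm, a compact convex set $\mathcal W$, an integer $n\ge1$ and $\delta\in(0,1/4]$. Put*
$$\rho=R_n+\Gamma_n+D\min\left\{1,\sqrt{\frac{\log(1/\delta)}n}\right\}.$$

*(i) Under Assumption 3.1, with probability at least $1-\delta$, simultaneously for all $w\in\mathcal W$,*
$$F(w)-F(w^*)\le16\Big(\widehat F(w)-\min_{\mathcal W}\widehat F\Big)+C\rho.$$

*(ii) There are a finitely supported distribution and a loss satisfying Assumption 3.1 such that, with probability greater than $\delta$, every ERM satisfies*
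$$F(\widehat w)-F(w^*)\ge c\rho.$$

The values of $\Gamma_n$ in the next two examples are computed in Appendices A.3 and A.4.

**Example 3.5 (Unit balls).** If $\mathcal W$ is the unit ball of an arbitrary norm on $\mathbb R^d$, then $\Gamma_n\asymp\min\{1,d/n\}$. The worst-case excess risk of ERM is therefore of order
$$\min\left\{1,\ R_n+\frac dn+\sqrt{\frac{\log(1/\delta)}n}\right\}.$$
This removes the logarithm from the general upper bound of Carmon et al. (2024). It also shows that the term $d/n$ is unavoidable for every norm.

**Example 3.6 (Ellipsoids).** Let the norm be Euclidean, and let $\mathcal W=\{w:\sum_jw_j^2/a_j^2\le1\}$ with $a_1\ge\dots\ge a_d>0$. Set $a_j=0$ for $j>d$. Then
$$\Gamma_n\asymp\frac1n\Big(\sum_{j\le n}ja_j^2\Big)^{1/2}.$$
For instance, take $d=n$, $a_j=\min\{1,\sqrt n/j\}$ and a constant $\delta$. The rate of ERM is $\sqrt{\log n/n}$.

Earlier methods give no better than $n^{-1/4}$ for this set. Uniform convergence is limited by a unit ball of dimension $\lfloor\sqrt n\rfloor$ contained in $\mathcal W$. A single $\varepsilon$-net has log-cardinality of order $\sqrt n/\varepsilon$ and leads to the bound $\varepsilon+1/(\varepsilon\sqrt n)$. The two entropy estimates of Proposition 3.3 give $1/\sqrt n$ and $\log n/\sqrt n$, so neither is sharp in general.

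Specializing Example 3.5 gives the exact answer to Feldman's question.

**Corollary 3.7 (Euclidean ball).** *Let $\mathcal W$ be the Euclidean unit ball, $\varepsilon\in(0,c)$ and $\delta\in(0,1/4]$. For any tie-breaking rule, the number of observations that ERM needs to guarantee excess risk $\varepsilon$ with probability $1-\delta$ is*
$$\Theta\left(\frac d\varepsilon+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$

**On approximate minimizers.** Part (i) covers every algorithm whose empirical optimization error is $O(\rho)$. Part (ii) concerns exact minimizers, since we obtain uniqueness through a very small perturbation. In this respect it does not subsume the result of Burla and Livni (2026), which tolerates an optimization error of order $n^{-3/2}$ on the Euclidean ball of dimension $6n$.

## 4. Proof of Theorem 3.4

In Sections 4–6 and Appendix A.1 we rescale so that $D=1$. We also translate $\mathcal W$ so that the origin is the midpoint of a diameter, which changes neither $R_n$ nor $\Gamma_n$. Then there are $\theta\in\mathbb R^d$ and $\ell\in\mathbb B_*$ with
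$$\|\theta\|=\langle\ell,\theta\rangle=1,\qquad\pm\theta/2\in\mathcal W.\tag{3}$$

The upper bound rests on a one-sided comparison for nonnegative convex functions.

**Lemma 4.1.** *Let $n\ge8$. Suppose that each $B(\cdot,z)$ is convex and $1$-Lipschitz on $\mathbb R^d$ and takes values in $[0,1]$ on $\mathcal W$. Then*
$$\mathbb E\sup_{w\in\mathcal W}\big[PB(w,Z)-16P_nB(w,Z)\big]\lesssim\Gamma_n+\frac{\log^2n}n.$$

The lower bound uses two constructions. Let $H(y)=\max_{w\in\mathcal W}\langle y,w\rangle$ be the support function of $\mathcal W$.

**Lemma 4.2.** *Let $Z$ have a finitely supported symmetric distribution on $\mathbb B_*$, and let $r>0$. There is a loss satisfying Assumption 3.1 for which every ERM has excess risk at least $r/8$ on the event $\{H(P_nZ)\ge r\}$.*

**Lemma 4.3.** *Suppose that $\Gamma_n\ge C_0/\sqrt n$. There is a problem satisfying Assumption 3.1, with a finitely supported distribution, in which the ERM is always unique and has excess risk at least $c\Gamma_n$ with probability at least $3/4$.*

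**Proof of part (i).** The excess risk never exceeds $1$, so we may assume that $n\ge8$ and $\log(1/\delta)\le n$. Extend the loss to $\mathbb R^d$ by $x\mapsto\min_{w\in\mathcal W}\{f(w,z)+\|x-w\|\}$. The extension is convex and $1$-Lipschitz.

For a finite convex integrand, every element of $\partial F(w^*)$ is the expectation of a measurable selection $g(z)\in\partial f(w^*,z)$ (Rockafellar and Wets, 1982). By the optimality of $w^*$, we can choose the selection so that
$$g(z)\in\mathbb B_*,\qquad\langle Pg,w-w^*\rangle\ge0\quad\text{for all }w\in\mathcal W.\tag{4}$$
Following Carmon et al. (2024), set
$$B(w,z)=f(w,z)-f(w^*,z)-\langle g(z),w-w^*\rangle.$$
Then $B/2$ satisfies the conditions of Lemma 4.1. Consider
$$\Psi=\sup_{w\in\mathcal W}\Big[F(w)-F(w^*)-16\big(\widehat F(w)-\widehat F(w^*)\big)\Big].$$
By (4),
$$\Psi\le16\sup_{w\in\mathcal W}\langle(P-P_n)g,w-w^*\rangle+\sup_{w\in\mathcal W}\big[PB(w,Z)-16P_nB(w,Z)\big].$$
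By symmetrization, the first supremum has expectation at most $2R_n$. Lemma 4.1 then gives $\mathbb E\Psi\lesssim R_n+\Gamma_n+1/\sqrt n$.

Replacing one observation changes $\Psi$ by at most $32/n$. The bounded differences inequality yields $\Psi\lesssim\rho$ with probability at least $1-\delta$. Since $\widehat F(w^*)\ge\min_{\mathcal W}\widehat F$, this proves (i).

**Proof of part (ii).** It suffices to match each of the three terms of $\rho$ by a separate problem. Let $\tau=\min\{1,\sqrt{\log(1/\delta)/n}\}$, and note that $\tau\ge1/\sqrt n$.

*The deviation term.* Take $Z_i=\epsilon_i\ell$. By (3), $H(P_nZ)\ge|\sum_i\epsilon_i|/(2n)$. The standard lower bound on binomial tails gives $\mathbb P(|\sum_i\epsilon_i|\ge cn\tau)>\delta$. Lemma 4.2 now provides a lower bound of order $\tau$. This also covers $R_n$ when $R_n<8/\sqrt n$, and $\Gamma_n$ when $\Gamma_n<C_0/\sqrt n$.

*The Rademacher term.* Suppose that $R_n\ge8/\sqrt n$, and let $g_1,\dots,g_n$ attain it. Let $Z=\epsilon g_I$, where $I$ is uniform on $\{1,\dots,n\}$ and $\epsilon$ is an independent sign. We apply Jensen's inequality twice. First we average out the signs attached to repeated occurrences of an index. Then we average over the set of observed indices, which contains each index with the same probability, at least $1-1/e$. This gives $\mathbb EH(P_nZ)\ge R_n/2$.

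The variable $H(P_nZ)$ has bounded differences $2/n$, so its variance is at most $1/n$. By Chebyshev's inequality, $H(P_nZ)\ge R_n/4$ with probability at least $3/4$, and Lemma 4.2 applies again.

*The geometric term.* The remaining case $\Gamma_n\ge C_0/\sqrt n$ is Lemma 4.3. $\blacksquare$

## 5. Proof of Lemma 4.1

We split the data at random into a large training part and a small test part. Suppose that most of the $r$ largest losses of an overfitting point belong to the test part. The average of these $r$ losses is a convex function. We show that it is smaller at the overfitting points of all but an exponentially small fraction of comparable splits. Its subgradient then supplies the halfspace in (1).

**Step 1: symmetrization.** Let $m=\lfloor n/8\rfloor\ge n/16$, $N=8m$ and $B_i=B(\cdot,Z_i)$. By nonnegativity, $16P_nB\ge m^{-1}\sum_{i\le7m}B_i$ on $\mathcal W$. Using $Z_{7m+1},\dots,Z_N$ as a ghost sample, we obtain from Jensen's inequality and exchangeability that
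$$\mathbb E\sup_{\mathcal W}[PB-16P_nB]\le\frac{\mathbb EX(\sigma)}m,\qquad X(\sigma)=\max_{w\in\mathcal W}\Big[\sum_{i\in\sigma}B_i(w)-\sum_{i\notin\sigma}B_i(w)\Big].$$
Here $\sigma$ is a uniformly random $m$-element subset of $\{1,\dots,N\}$. From now on $B_1,\dots,B_N$ are fixed. It is enough to prove that
$$\mathbb E_\sigma X(\sigma)\lesssim n\Gamma_n+\log^2n.\tag{5}$$

**Step 2: decomposition by ranks.** For each $\sigma$, fix a maximizer $w_\sigma$. Arrange the values $B_i(w_\sigma)$ as $\beta_1\ge\dots\ge\beta_N$, breaking ties by index, and put $\beta_{N+1}=0$. Let $I_r(\sigma)$ be the set of indices of the $r$ largest values. Call the rank $r$ *bad* for $\sigma$ if $|I_r(\sigma)\cap\sigma|>r/2$. A bad rank is smaller than $2m=N/4$. Summation by parts gives
$$X(\sigma)=\sum_{r=1}^N(\beta_r-\beta_{r+1})\big(2|I_r(\sigma)\cap\sigma|-r\big)\le\sum_{r\text{ bad}}r(\beta_r-\beta_{r+1}).\tag{6}$$

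For a bad rank $r$, set $q=\lceil r/4\rceil$ and define
$$A_r(\sigma)=\sum_{k\le r-q}\beta_k+\sum_{r<k\le r+q}\beta_k,\qquad\Delta_r(\sigma)=\sum_{k\le r}\beta_k-A_r(\sigma)=\sum_{l=1}^q(\beta_{r-q+l}-\beta_{r+l}).$$
The quantity $A_r(\sigma)$ is the largest possible sum of $r$ of the values when at least $q$ of them must come from outside $I_r(\sigma)$.

Write $\Delta_r$ as a combination of the nonnegative increments $\beta_k-\beta_{k+1}$. All coefficients are nonnegative. For $r\le k<9r/8$, the coefficient equals $q-(k-r)\ge r/8\ge k/9$.

For each interval $[(9/8)^j,(9/8)^{j+1})$, $j\ge0$, that contains a bad rank, let $r_j$ be the smallest such rank. At most $J\lesssim\log n$ of these intervals meet $\{1,\dots,N\}$. Inequality (6) now yields
$$X(\sigma)\le9\sum_j\Delta_{r_j}(\sigma).\tag{7}$$

**Step 3: comparable splits.** Define the *type* of $\sigma$ as the list of the ranks $r_j$ and of the integer parts of $A_{r_j}(\sigma)$. There are at most $(N+1)^{2J}$ types. Put
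$$b=\log\big(N(N+1)^{2J}\big)\lesssim\log^2n.$$
The types of probability less than $e^{-b}$ have total probability at most $1/N$. Since $X\le N$, they contribute at most $1$ to the left side of (5).

Fix any other type $\mathcal T$, and let $\mu$ be the conditional law of $w_\sigma$ given $\sigma\in\mathcal T$. Fix $\sigma\in\mathcal T$ and a rank $r=r_j\ge64b$. Set
$$I=I_r(\sigma),\qquad\Phi=\frac1r\sum_{i\in I}B_i,$$
and let $g\in\mathbb B_*$ be a subgradient of $\Phi$ at $w_\sigma$.

For a uniformly random split $\sigma'$, the variable $|I\cap\sigma'|$ is hypergeometric with mean $r/8$. By Hoeffding's (1963) inequality,
$$\mathbb P\big(|I\cap\sigma'|>r/4\ \big|\ \sigma'\in\mathcal T\big)\le e^{b-r/32}\le e^{-r/64}.\tag{8}$$

Now let $\sigma'\in\mathcal T$ satisfy $|I\cap\sigma'|\le r/4$. The rank $r$ is also bad for $\sigma'$, so
$$|I\setminus I_r(\sigma')|=|I_r(\sigma')\setminus I|\ge|I_r(\sigma')\cap\sigma'|-|I\cap\sigma'|>r/4.$$
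The left side is an integer, so it is at least $q$. Hence $r\Phi(w_{\sigma'})\le A_r(\sigma')\le A_r(\sigma)+1$. By convexity,
$$\langle g,w_\sigma-w_{\sigma'}\rangle\ge\Phi(w_\sigma)-\Phi(w_{\sigma'})\ge\frac{\Delta_r(\sigma)-1}r.$$
Together with (8) and (1), this shows that
$$\Delta_r(\sigma)\le1+r\,s_{r/64}(w_\sigma,\mu).\tag{9}$$

**Step 4: summation over scales.** Since $\Delta_r\le r$, the ranks $r_j<64b$ contribute $O(b)$ to (7). For the other ranks, consider the disjoint intervals
$$\Big(\tfrac1{64}(9/8)^{j-1},\ \tfrac1{64}(9/8)^j\Big]\subset(0,n].$$
The $j$-th interval has length at least $r_j/648$, and $s_p\ge s_{r_j/64}$ on it. Therefore (7) and (9) give
$$X(\sigma)\lesssim\int_0^ns_p(w_\sigma,\mu)\,dp+\log^2n\qquad\text{for all }\sigma\in\mathcal T.$$
Given $\mathcal T$, the point $w_\sigma$ has law $\mu$. The conditional expectation of the integral is thus at most $n\Gamma_n$. Averaging over the types proves (5). $\blacksquare$

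## 6. Proof of Lemma 4.3

Since $\Gamma_n\le1$, the hypothesis implies $n\ge C_0^2$. By choosing $C_0$ large, we may assume that $n$ exceeds any given universal constant.

A *hinge* is a function $h(x)=(\langle g,x\rangle-a)_+$ with $g\in\mathbb B_*$ and $a\in\mathbb R$. We arrange hinges in a tree so that a typical leaf activates only the hinges on its own branch. A sample of size $n$ will leave some branch untouched, and the population losses along that branch add up to a multiple of $\Gamma_n$.

**Step 1: equalizing the margins.** Choose $\mu$ that attains at least half of the supremum defining $\Gamma_n$. Let $p_j=16^{j-J}n$ for $1\le j\le J$, where $J$ is the smallest integer for which $p_1\le\sqrt n$. Then $p_1>\sqrt n/16$ and $J\le\log n$. By monotonicity,
$$\int_0^ns_p(w,\mu)\,dp\le\sqrt n+15\sum_jp_js_{p_j}(w,\mu).$$

For $w$ in the support of $\mu$, let $t_j(w)$ be the largest multiple of $1/n$ that is feasible in (1) for $p=p_j$. The function $V(w)=n^{-1}\sum_jp_jt_j(w)$ satisfies
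$$V\le2,\qquad\mathbb E_\mu V\ge\frac{\Gamma_n}{30}-\frac1{15\sqrt n}-\frac2n.$$
Partition the support according to the values of $t_1(w),\dots,t_J(w)$ and $\lceil n\langle\ell,w\rangle\rceil$. There are at most $Q=(n+2)^{J+1}$ classes. Those of mass less than $1/(nQ)$ contribute at most $2/n$ to $\mathbb E_\mu V$. Hence there is a class $\Omega$, with common values $t_1,\dots,t_J$, such that
$$\mu(\Omega)\ge\frac1{nQ},\qquad\sum_jp_jt_j\ge\frac{n\Gamma_n}{40},\qquad\Omega\subset\Big\{w:\alpha-\tfrac1n\le\langle\ell,w\rangle\le\alpha\Big\}\tag{10}$$
for some $\alpha\in\mathbb R$.

Call a set $U$ *$(p,t)$-exposed* if every $w\in U$ has a hinge $h$ with $h(w)\ge t$ and $\mu(U\cap\{h>0\})\le e^{-p}$. This property passes to subsets. The hinges $x\mapsto(t_j-\langle g,w-x\rangle)_+$ obtained from (1) show that $\Omega$ is $(p_j,t_j)$-exposed for every $j$.

**Step 2: reducing the number of hinges.** We process the levels $j=1,\dots,J-1$ in increasing order. At level $j$, call a hinge *admissible* if $\mu(\Omega\cap\{h>0\})\le e^{-p_j}$. Start with $U=\Omega$ and $\mathcal H_j=\emptyset$. While some admissible $h$ satisfies
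$$\mu(U\cap\{h>t_j/2\})>e^{-p_{j+1}},$$
add $h$ to $\mathcal H_j$ and remove $\{h>t_j/2\}$ from $U$.

When this procedure stops, $|\mathcal H_j|\le e^{p_{j+1}}$. Moreover, the hinges $(h-t_j/2)_+$, with $h$ admissible, show that $U$ is $(p_{j+1},t_j/2)$-exposed. There are two cases.

- If $\mu(U)\ge\mu(\Omega)/2$, replace $\Omega$ by $U$ and $t_{j+1}$ by $\max\{t_{j+1},t_j/2\}$.
- Otherwise, replace $\Omega$ by $\Omega\setminus U$ and declare level $j$ *active*.

In both cases, $\Omega$ remains $(p_i,t_i)$-exposed for all $i$. Finally, declare level $J$ active, and let $\mathcal H_J$ contain one exposing hinge for each point of $\Omega$. We will not need a bound on $|\mathcal H_J|$.

An inactive level satisfies $p_jt_j\le p_{j+1}t_{j+1}/8$. The active levels therefore carry at least $7/8$ of $\sum_jp_jt_j$. By keeping either the even or the odd active levels, we obtain a set $\mathcal J$ with
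$$\sum_{j\in\mathcal J}p_jt_j\ge\frac{n\Gamma_n}{100}.\tag{11}$$

The final set $\Omega$ has mass at least $2^{-J}/(nQ)=e^{-O(\log^2n)}$, which is at least $e^{-p_1/20}$. Put $\nu=\mu(\cdot\mid\Omega)$. For each $j\in\mathcal J$, we can assign to every $w\in\Omega$ a *label* $h_j^w\in\mathcal H_j$ such that
$$h_j^w(w)\ge t_j/2,\qquad\nu\{h_j^w>0\}\le e^{-19p_j/20}.\tag{12}$$

For $i\in\mathcal J$, partition $\Omega$ into *$i$-cells* according to the labels at all levels of $\mathcal J$ up to $i$. These partitions are nested. If $i<j$ both belong to $\mathcal J$, then $i\le j-2$, and the number of $i$-cells is at most
$$\exp(p_{j-1}+p_{j-3}+\cdots)\le e^{p_j/15}.\tag{13}$$

**Step 3: a tree of hinges.** Consider a rooted tree whose generations below the root are indexed by $\mathcal J$ in increasing order. Generation $j$ is formed by giving $\lceil e^{p_j/4}\rceil$ children to each vertex of the preceding generation. It has at most $e^{p_j/3}$ vertices.

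Attach a random point $w_v\in\Omega$ to each vertex $v$ other than the root. The children of the root receive independent points with law $\nu$. The children of a vertex $u$ of generation $i$ receive independent points with law $\nu$ conditioned on the $i$-cell of $w_u$. Every point $w_v$ then has law $\nu$.

A vertex $v$ of generation $j$ carries the hinge $h_v=h_j^{w_v}$. We count a leaf among its own ancestors. Labels are inherited along branches, so (12) gives
$$h_v(w_\lambda)\ge t_j/2\qquad\text{whenever }v\text{ is the generation-}j\text{ ancestor of a leaf }\lambda.\tag{14}$$

Call a leaf $\lambda$ *clean* if $h_v(w_\lambda)=0$ for every $v$ that is not its ancestor. Fix such a vertex $v$, of generation $j$. The last common ancestor of $v$ and $\lambda$ lies in an earlier generation. Let $\mathcal C$ be its cell, with $\mathcal C=\Omega$ for the root. Given $\mathcal C$, the hinge $h_v$ and the point $w_\lambda$ are independent, and $w_\lambda\sim\nu(\cdot\mid\mathcal C)$. By (12) and (13),
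$$\mathbb P\big(h_v(w_\lambda)>0\big)\le\sum_{\mathcal C}\nu(\mathcal C)\,\frac{e^{-19p_j/20}}{\nu(\mathcal C)}\le e^{p_j/15-19p_j/20}.$$
A union bound over $v$ shows that $\lambda$ fails to be clean with probability at most $\sum_je^{-p_j/2}\le1/10$. We fix a realization in which at least $9/10$ of the leaves are clean.

**Step 4: a problem with a bad minimizer.** For each $j\in\mathcal J$, with probability $p_j/(10n)$, let $Z=(j,A)$, where $A$ is a uniformly random subset of generation $j$. Define
$$f(x,(j,A))=\max_{v\in A}h_v(x),$$
with the maximum over the empty set equal to zero. With the remaining probability, $Z$ takes a dummy value whose loss is zero. By (11) and (14), every leaf satisfies
$$F(w_\lambda)\ge\sum_{j\in\mathcal J}\frac{p_j}{10n}\cdot\frac12\cdot\frac{t_j}2\ge\frac{\Gamma_n}{4000}.\tag{15}$$

Let $\bar w$ be the mean of $\nu$. Each $h_v$ vanishes somewhere on $\mathcal W$, so it is at most $1$ on $\mathcal W$. Jensen's inequality and (12) give $h_v(\bar w)\le e^{-19p_1/20}\le1/n$. Thus $f(\bar w,z)\le1/n$ for all $z$.

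Call a vertex *free* if it belongs to none of the sets $A$ in the sample. By the Chernoff bound, the number of observations of level $j$ exceeds $p_j/5$ with probability at most $e^{-p_j/30}$. Condition on these counts, and suppose that none exceeds its threshold. The vertices are then free independently, with probability at least $e^{-p_j/5}$ in generation $j$.

Walk down from the root, moving each time to a uniformly chosen free child. The probability of finding no free child in generation $j$ is at most $\exp(-e^{p_j/20})$. Overall, the walk reaches a leaf with probability at least $9/10$. Given that it does, the leaf is uniformly distributed, by the symmetry of the tree.

Hence, with probability at least $3/4$, there is a clean leaf whose ancestors are all free. Call such a sample *unfavorable*. Every loss in an unfavorable sample vanishes at the point attached to this leaf, while (15) holds there.

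**Step 5: making the minimizer unique.** There are finitely many possible empirical measures $S$. Let $w_S$ be the point of such a leaf if $S$ is unfavorable, and let $w_S=\bar w$ otherwise. In both cases, $f(w_S,z)\le1/n$ for all $z$ in the support of $S$, and $w_S$ lies in the slab in (10).

Choose numbers $y_z\in[0,1/n]$ that are linearly independent over $\mathbb Q$. Their empirical means $y_S$ are distinct for distinct $S$. Define
$$\psi(x)=2\langle\ell,x\rangle-\alpha,\qquad\tau_S=y_S+\alpha-\langle\ell,w_S\rangle\in[0,2/n],\qquad x_S=\frac{w_S+\tau_S\theta}2.$$
By (3), $x_S\in\mathcal W$ and $\psi(x_S)=y_S$. With $\kappa=\min_{S\ne S'}(y_S-y_{S'})^2/2$, consider the convex function
$$\varphi(x)=\max_S\Big\{y_S\psi(x)-\frac{y_S^2}2+\kappa\|x-x_S\|\Big\}.$$
At $x=x_S$, the term indexed by $S'$ equals
$$\frac{y_S^2}2-\frac{(y_S-y_{S'})^2}2+\kappa\|x_S-x_{S'}\|\le\frac{y_S^2}2.$$
It follows that $\varphi(x)-y_S\psi(x)\ge-y_S^2/2+\kappa\|x-x_S\|$ for all $x$, with equality at $x_S$. So $x_S$ is the unique minimizer of $\varphi-y_S\psi$.

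The final loss is
$$f^\circ(x,z)=\frac14\Big(f(2x,z)-\frac3n\Big)_++\eta\big(\varphi(x)-y_z\psi(x)\big),$$
where $\eta>0$ is so small that the second term is $(1/n)$-Lipschitz. This loss is convex and $1$-Lipschitz.

Suppose that the empirical measure is $S$. The empirical mean of the first term is nonnegative and vanishes at $x_S$, because $\|2x_S-w_S\|\le2/n$. The empirical mean of the second term is uniquely minimized at $x_S$. Thus $x_S$ is the unique ERM.

The first term vanishes at $\bar w/2\in\mathcal W$ for every $z$. For an unfavorable sample, (15) therefore gives
$$Pf^\circ(x_S,Z)-Pf^\circ(\bar w/2,Z)\ge\frac14\Big(\frac{\Gamma_n}{4000}-\frac5n\Big)-\frac1n\gtrsim\Gamma_n.\qquad\blacksquare$$

## 7. Conclusion

The worst-case excess risk of ERM with convex Lipschitz losses is governed by two quantities. The Rademacher complexity $R_n$ accounts for the noise in the gradients at the optimum. The functional $\Gamma_n$ accounts for the room that the set leaves for avoiding the observed losses.

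Three questions remain open. First, (2) bounds $n\Gamma_n$ by a truncated version of Talagrand's $\gamma_1$ functional, and we do not know whether this bound is sharp for all convex sets in Euclidean space. Second, the term $\log^2n/n$ in Lemma 4.1 is harmless in Theorem 3.4, but it would matter in a sharp analysis of noiseless problems. Third, it is unclear how much optimization error part (ii) can tolerate in a general geometry.

## Appendix A. Proofs of auxiliary results

### A.1. Proof of Lemma 4.2

Let $Y=\{y\in\mathbb B_*:H(y)\le r\}$ and $\phi(w)=\frac12\max_{y\in Y}\langle y,w\rangle$. The function $\phi$ is convex and $\frac12$-Lipschitz. It satisfies $\phi(0)=0$ and $0\le\phi\le r/2$ on $\mathcal W$. Take
$$f(w,z)=\tfrac12\big(\phi(w)-\langle z,w\rangle\big).$$
Since $Z$ is symmetric, the excess risk of $w$ equals $\phi(w)/2$.

Put $\xi=P_nZ$ and suppose that $H(\xi)\ge r$. Any ERM maximizes $\langle\xi,w\rangle-\phi(w)$, so
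$$\langle\xi,\widehat w\rangle\ge H(\xi)-r/2\ge H(\xi)/2.$$
The vector $r\xi/H(\xi)$ belongs to $Y$. Hence $\phi(\widehat w)\ge r/4$. $\blacksquare$

### A.2. Proof of Proposition 3.3

Assign each point of the support of $\mu$ to a nearest element of $T$. Let $S(w)$ be the set of points $x$ that are assigned to the same element as $w$ and satisfy $\operatorname{dist}(x,T)\le\operatorname{dist}(w,T)$. All these points lie within distance $2\operatorname{dist}(w,T)$ of $w$. Therefore $\mu(S(w))>e^{-p}$ implies $s_p(w,\mu)\le2\operatorname{dist}(w,T)$.

Consider the points $w$ that are assigned to a given element of $T$ and satisfy $\mu(S(w))\le e^{-p}$. They all belong to $S(w')$, where $w'$ is the one among them farthest from $T$. Their total mass is thus at most $e^{-p}$, which proves (2).

For $p\in[m,m+1]$, apply (2) to a nearly optimal set of $2^{m-1}$ centers. This gives
$$n\Gamma_n\le D+\sum_{m<n}\big(2e_m+D(2/e)^m\big)\lesssim\sum_{m\le n}e_m.$$

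Now let the norm be Euclidean, and let $m\le n$ maximize $me_m$. The uniform measure on the endpoints of a diameter gives $n\Gamma_n\ge D\log2$. This settles the case $m\le40$.

For $m>40$, put $k=\lceil m/2\rceil$, so that $e_k\le2e_m$ by the choice of $m$. A maximal $(e_m/2)$-separated subset of $\mathcal W$ has more than $2^{m-1}$ points. At least $2^{m-k}$ of them lie in one ball of radius $3e_m$, whose center we call $u$. Among these, at least $2^{m-k}/72\ge e^{m/8}$ points have $|w-u|^2$ in a common interval of length $e_m^2/8$. Any two distinct points $w,x$ of this last set satisfy
$$\langle w-u,w-x\rangle=\tfrac12\big(|w-x|^2+|w-u|^2-|x-u|^2\big)\ge e_m^2/16.$$
Let $\mu$ be uniform on this set, and take $g=(w-u)/(3e_m)$. Then $s_{m/8}(w,\mu)\ge e_m/48$, and so $n\Gamma_n\gtrsim me_m$. $\blacksquare$

### A.3. Computation for Example 3.5

The volumetric bound gives $e_m\le3\cdot2^{-(m-1)/d}$. Proposition 3.3 and the inequality $\Gamma_n\le2$ yield $\Gamma_n\lesssim\min\{1,d/n\}$.

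For the converse we use Milman's (1985) quotient of subspace theorem. It states that every $d$-dimensional normed space has a subspace $E$ and a linear map $T:E\to\mathbb R^k$, with $k\ge d/2$, such that the image of the unit ball of $E$ lies between the centered Euclidean balls of radii $c$ and $1$.

Choose $M\ge e^{c'k}$ unit vectors $u_i\in\mathbb R^k$ with pairwise inner products at most $1/2$, where $c'>0$ is universal. Pick $w_i\in E\cap\mathcal W$ with $Tw_i=cu_i$. By the Hahn–Banach theorem, the functional $\langle u_i,T\,\cdot\rangle$ extends to some $g_i\in\mathbb B_*$. Then $\langle g_i,w_i-w_j\rangle\ge c/2$ for $j\ne i$. Under the uniform measure on the points $w_i$, we get $s_p\ge c/2$ for all $p\le c'k$. Hence $\Gamma_n\gtrsim\min\{1,d/n\}$. $\blacksquare$

### A.4. Computation for Example 3.6

Let $K=\lfloor\log_2n\rfloor$. Define the blocks $I_0=\{1\}$ and $I_k=\{2^{k-1}+1,\dots,2^k\}$ for $k\ge1$. Write $w^{(k)}$ for the restriction of $w$ to $I_k$, with coordinates beyond $d$ set to zero. Since $(a_j)$ is nonincreasing,
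$$\Lambda^2:=\sum_{k\le K}4^ka_{2^k}^2\asymp\sum_{j\le n}ja_j^2.$$
We show that $n\Gamma_n\asymp\Lambda$.

*Lower bound.* Put $t_k=2^ka_{2^k}^2/\Lambda$. Let $\mu$ be the law of the vector whose coordinates in $I_k$, for $k\le K$, are independent random signs times $t_k/\sqrt{|I_k|}$, and whose other coordinates vanish. This measure is supported on $\mathcal W$, because $\sum_kt_k^2/a_{2^k}^2=1$, where the sum is over blocks with $t_k>0$.

For such a block, take $g=w^{(k)}/t_k$. Hoeffding's inequality gives
$$\mu\{x:\langle g,w-x\rangle<t_k/2\}\le e^{-|I_k|/8}\le e^{-2^k/16}.$$
Thus $s_p\ge t_k/2$ for $p\in(2^k/32,2^k/16]$. Summing over $k$, we obtain $n\Gamma_n\ge\sum_k2^kt_k/64=\Lambda/64$.

*Upper bound.* Fix $k\le K$. In each block $I_i$ with $i\le k$, consider the centered balls of radii $r=2^{-l}a_1$, $0\le l\le2k$. Take a $4^{i-k}r$-net of each ball, of size at most $(3\cdot4^{k-i})^{2^i}$, and form the union of these nets. Let $T_k$ be the product of the unions over $i\le k$, with zeros in all other coordinates. Then
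$$\log|T_k|\le\sum_{i\le k}\big[\log(2k+1)+2^i\log(3\cdot4^{k-i})\big]\le C_12^k.$$
Approximating each block of $w\in\mathcal W$ in the smallest of these balls that contains it, we get
$$\operatorname{dist}(w,T_k)\le\sum_{i\le k}\big(2\cdot4^{i-k}|w^{(i)}|+4^{-k}a_1\big)+\sum_{k<i\le K}|w^{(i)}|+a_{2^K}.$$

Apply (2) with $T=T_k$ for $p\in[(C_1+1)2^k,(C_1+1)2^{k+1}]$, and use $s_p\le2a_1$ for $p\le C_1+1$. This gives
$$n\Gamma_n\lesssim a_1+\sup_{w\in\mathcal W}\sum_{k\le K}2^k\operatorname{dist}(w,T_k)\lesssim a_1+2^Ka_{2^K}+\sup_{w\in\mathcal W}\sum_{i\le K}2^i|w^{(i)}|.$$
For $w\in\mathcal W$, we have $|w^{(0)}|\le a_1$ and $|w^{(i)}|\le\zeta_ia_{2^{i-1}}$ for $i\ge1$, where $\sum_i\zeta_i^2\le1$. By the Cauchy–Schwarz inequality, the right side is $O(\Lambda)$. $\blacksquare$
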